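# Location-Private Estimation and Inference in High-Dimensional Regression

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper studies sparse linear regression when the confidential information is where the observations were taken. We require that moving one sampled site barely change the law of the output, for an attacker who knows the model but cannot predict the regression error at that site. With $n$ observations, $p\ge n^4$ covariates and sparsity $s\lesssim\sqrt{n/\log p}$, and for $\varepsilon\gtrsim s\log(1/\delta)/n$, we show that the minimax squared error is
$$\frac{s\log p}{n}\Big(1+\frac{s^3}{n^2\varepsilon^2}\Big),$$
up to a factor $\log^2(1/\delta)$ in the second term. The cost of privacy is thus $s^2\log(p)/n$ times that of differential privacy. A polynomial-time estimator attains the rate and is also $(1,\delta)$-differentially private on arbitrary data. The lower bound uses undetectably small coefficients to turn a change of location into a change of response. We also construct efficient confidence intervals at privacy levels where differential privacy rules out root-$n$ accuracy.

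## 1. Introduction

Differential privacy (DP) protects every part of a record against an attacker who may know that record exactly (Dwork et al., 2006). In many surveys, the secret is narrower: it is the list of places that were sampled.

Our starting point is the work of Cai, Li, Xia and Zhang (2026), henceforth CLXZ, who develop DP methods for sparse regression to analyze the National Resources Inventory. Their concern is that someone who finds a sampled site could alter the land there and distort later estimates. Such an attacker may know the covariates of every site and the regression function, yet be unable to predict the residual that a surveyor would record. This suggests a question: *what does it cost to hide only the locations?*

Small privacy parameters matter for this threat. Suppose sites are sampled independently and, after an $(\varepsilon,\delta)$-private release, the attacker alters responses by a function of the site with values in $[0,1]$. The usual resampling argument bounds the bias of the next sample mean by $e^\varepsilon-1+\delta$ (Bassily et al., 2016). This is negligible next to the standard error only when $\varepsilon=o(n^{-1/2})$.

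At that level DP is expensive. Up to logarithms, it adds $s^2/(n\varepsilon)^2$ to the squared error; see Cai, Wang and Zhang (2021), in its corrected arXiv version. Later work treats unknown sparsity (CLXZ), heavy tails (Chang et al., 2026), support recovery (Gu and Cai, 2026) and single coefficients (Asi et al., 2025; Brown et al., 2026). All of it protects the whole record.

Using the randomness of the data for privacy is an established idea (Bhaskar et al., 2011; Bassily et al., 2013), and our definition is an instance of the Pufferfish framework of Kifer and Machanavajjhala (2014). Zhou, Lafferty and Wasserman (2009) protect a sparse regression design by random compression, with a mutual information guarantee. We know of no earlier minimax theory for the requirement studied here. Our contributions are as follows.

1. We give a polynomial-time location-private estimator whose privacy cost is smaller than that of any DP estimator by a factor of order $s^2\log(p)/n$, up to $\log^2(1/\delta)$. Under the rate conditions of CLXZ, it attains the non-private rate.
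2. We prove a matching lower bound. When $s\gtrsim\sqrt{n/\log p}$, the bound shows that hiding locations costs as much as DP, up to logarithms.
3. We construct location-private confidence intervals with the efficient variance, under a condition on $\varepsilon$ that is necessary for root-$n$ risk up to a factor $\sqrt{\log(1/\delta)}$.

*Notation:* We write $\ell=\log(1/\delta)$ and $\widehat\Sigma=X^\top X/n$. The largest absolute entry of a matrix $A$ is $\|A\|_{\max}$. The $k$th largest absolute entry of a vector $g\in\mathbb R^p$ is $|g|_{(k)}$, taken as zero if $k>p$. A Laplace variable with scale $b$ is written $\mathrm{Lap}(b)$.

## 2. Preliminaries

The data are $D=\{(x_i,y_i)\}_{i=1}^n$, with $x_i\in[-1,1]^p$ and
$$y_i=x_i^\top\beta+e_i,\qquad \beta\in\mathcal B_s=\{\beta:\|\beta\|_0\le s,\ \|\beta\|_2\le1\},\qquad 2\le s\le p.$$
Given the design, the errors are independent. Their laws may vary with the site and belong to the class $\mathcal E$ defined by $\mathbb Ee=0$ and $\mathbb E\exp(e^2/16)\le2$. This class contains $N(0,1)$.

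**Definition 1 (Differential privacy).** An algorithm $M$ is $(\varepsilon,\delta)$-DP if
$$\mathbb P(M(D)\in A)\le e^\varepsilon\,\mathbb P(M(D')\in A)+\delta \tag{1}$$
for all events $A$ and all fixed $D,D'$ that differ in one record.

**Definition 2 (Location privacy).** Let $\omega\in[0,1]$. Take any $\beta\in\mathcal B_s$, any index $i$, and any covariates and error laws for the other records. Complete the data in two ways, with $i$th record
$$(x,\ x^\top\beta+u+\xi)\quad\text{or}\quad(x',\ x'^\top\beta+u'+\xi').$$
Here $x,x'\in[-1,1]^p$ and $u,u'\in[-\omega,\omega]$ are fixed, and $\xi,\xi'$ have laws in $\mathcal E$ and are independent of the other errors. An algorithm is *$(\varepsilon,\delta)$-location private with slack $\omega$* if (1) always holds, with probability taken over the algorithm and the errors.

The main case is $\omega=0$. Positive slack allows the attacker to predict a part of the residual of size $\omega$. Every $(\varepsilon,\delta)$-DP algorithm is $(\varepsilon,\delta)$-location private with any slack.

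We say *Gaussian location private* for the weaker requirement in which $\omega=0$ and all errors are exactly $N(0,1)$.

## 3. Location-Private Estimation

We use a Lasso whose thresholding rule has a Lipschitz derivative. Let $\rho$ be the even convex function with $\rho(0)=0$ and
$$\rho'(v)=\lambda+\sqrt{2\lambda v}-v\quad(0<v\le\lambda/2),\qquad \rho'(v)=3\lambda/2\quad(v\ge\lambda/2).$$
Define
$$\theta\in\arg\min_b\Big\{\frac1{2n}\|y-Xb\|_2^2+\sum_j\rho(b_j)\Big\},\qquad g=\frac1nX^\top(y-X\theta). \tag{2}$$
Given $L\ge1$ and constants $C_1,C_2$, the tuning parameters are
$$\lambda=C_1\sqrt{\frac{\log(p/\delta)}n},\quad R=\sqrt s+1+C_1\sqrt\ell,\quad K=\lceil1024L^4s\rceil,\quad\kappa=\frac1{2LK},$$
$$\tau=\frac\lambda{\sqrt\ell}+C_2(\omega+s\lambda)\frac{\sqrt{s\ell}}{n\varepsilon}.$$

**Algorithm 1 (Location-private sparse regression).**

1. *Design test.* Compute $G_1=\min\{\|\widehat\Sigma-A\|_{\max}:L^{-1}I\preceq A\preceq LI\}$. Return $0$ if $G_1+\mathrm{Lap}(4/(n\varepsilon))>\kappa/2$.
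2. *Fit.* Clip the responses to $[-R,R]$ and compute $(\theta,g)$ from (2).
3. *Fit test.* Compute $G_2=\min\{0.9\lambda,\ \max(|g|_{(K+1)},\lambda\|\theta\|_2/4)\}$. Return $0$ if $G_2+\mathrm{Lap}(\lambda/(10\ell))>0.7\lambda$.
4. *Release.* Draw $Z\sim N(0,I_p)$ and return $\hat\beta=\Phi_S(\theta+\tau Z)$, where $S=\operatorname{supp}\theta$. The map $\Phi_S$ keeps the coordinates in $S$ that exceed $4\tau\sqrt\ell$ in absolute value, zeroes the others, and projects onto the unit ball.

The algorithm solves two convex programs of polynomial size, which we treat as solved exactly. The tests follow propose-test-release (Dwork and Lei, 2009), applied to the Lasso by Thakurta and Smith (2013) and Gu and Cai (2026). Thresholding noisy nonzero entries follows Korolova et al. (2009).

What differs from those methods is the calibration of $\tau$. One record moves $\theta$ by $e_iv+\zeta$, where $\|v\|_2\lesssim\sqrt s/n$ and $\|\zeta\|_2\lesssim(\omega+s\lambda)\sqrt s/n$. The first term has mean zero, so it affects the output density only at second order. Noise proportional to $1/\varepsilon$ is needed only to cover $\zeta$.

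**Condition 1.** We have $\varepsilon\le1$, $\delta\le1/n$, $s^2\log(p/\delta)+s\ell^2\le c_0n$ and $s\ell\le c_0n\varepsilon$.

Throughout, $C_1,C_2$ are sufficiently large and $c_0$ is sufficiently small, depending only on $L$.

**Theorem 1.** *Under Condition 1, Algorithm 1 is*

*(a) $(\varepsilon,\delta)$-location private with slack $\omega$, and*

*(b) $(1,\delta)$-DP.*

Part (b) remains in force if the model is wrong. The design distribution matters only for accuracy.

**Condition 2.** The $x_i$ are i.i.d., and the eigenvalues of $\Sigma=\mathbb Ex_ix_i^\top$ lie in $[1/L,L]$.

**Theorem 2.** *Assume Conditions 1 and 2. If $\beta\in\mathcal B_s$ and $\|\beta\|_0\le s_0$, where $1\le s_0\le s$, then*
$$\mathbb E\|\hat\beta-\beta\|_2^2\le Cs_0\Big\{\frac{\log(p/\delta)}n+\Big(\omega^2+\frac{s^2\log(p/\delta)}n\Big)\frac{s\ell^2}{n^2\varepsilon^2}\Big\},$$
*where $C$ depends only on $L$.*

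Take $\omega=0$, $p\ge n$ and $\delta=n^{-1.1}$, the value used by CLXZ. The risk is then $O(s_0\log(p)/n)$ whenever $n\varepsilon\ge s^{3/2}\ell$, so in this range the estimator adapts to the true sparsity. For $\varepsilon\le1$, both this inequality and Condition 1 follow from the rate conditions of Theorem 1 of CLXZ. Hence both privacy terms in their error bound disappear.

## 4. Minimax Lower Bound

In this section, risks are computed with independent Rademacher covariates and $N(0,1)$ errors. Put
$$\eta=\min\{1,\ \omega+s\sqrt{\log(p)/n}\}.$$

**Theorem 3.** *Let $p\ge n^4$, $s/n\le\varepsilon\le1$ and $\delta\le1/n$. Let $I=\{1,\dots,k\}$ with $1\le k\le s/2$.*

*(a) Every estimator $M$ that is $(\varepsilon,\delta)$-location private with slack $\omega$ satisfies*
$$\sup_{\beta\in\mathcal B_s}\mathbb E\|M_I-\beta_I\|_2^2\ge c\,\frac{\eta^2k^2}{n^2\varepsilon^2}$$
*for an absolute constant $c>0$.*

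*(b) Suppose $s^2\log p\le n^{1-\nu}$ and $s\ge2\lceil2/\nu\rceil$ for some $\nu\in(0,1)$. Then the same bound, with $\omega=0$ and $c$ depending on $\nu$, holds for Gaussian location-private estimators.*

Combine this with Theorem 2 and the classical lower bound $cs\log(p/s)/n$ (Raskutti et al., 2011). Under Condition 1, with $p\ge\max(n^4,1/\delta)$, the minimax risk $\mathcal R$ under location privacy satisfies
$$\frac{s\log p}n+\frac{\eta^2s^2}{n^2\varepsilon^2}\ \lesssim\ \mathcal R\ \lesssim\ \frac{s\log p}n+\frac{\eta^2s^2\ell^2}{n^2\varepsilon^2}. \tag{3}$$
For $\omega=0$, location privacy therefore becomes free at $n\varepsilon\asymp s^{3/2}$, up to a factor $\ell$.

DP estimators obey Theorem 3(a) with $\eta=1$. For example, let $s\asymp n^{1/5}$, $p=n^4$, $\varepsilon=n^{-2/3}$ and $\delta=n^{-1.1}$. Every $(\varepsilon,\delta)$-DP estimator has maximal risk at least $cn^{-4/15}$, whereas Algorithm 1 has risk $O(n^{-4/5}\log n)$.

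The proof builds on fingerprinting and score attacks (Bun et al., 2014; Cai, Wang and Zhang, 2023). The regression score attack needs the residual, which our attacker lacks. We instead plant $s/2$ coefficients of order $\sqrt{\log(p)/n}$, which no estimator can find. Similar priors appear in Ingster et al. (2010) and Cai and Guo (2017). A site whose covariates align with their signs looks ordinary, but its response is shifted by order $s\sqrt{\log(p)/n}$. A location-private estimator must therefore ignore shifts of this size.

High dimension is essential to Theorem 3(b), as the next result shows.

**Proposition 1.** *There is $c>0$ with the following property. If $p\le cn$, $\varepsilon\le1$, $\delta\le1/n$ and $\ell\le cn\varepsilon$, then some $(\varepsilon,\delta)$-Gaussian location-private estimator has risk $O(s\log(p)/n)$ on $\mathcal B_s$.*

## 5. Location-Private Confidence Interval

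Suppose now that $\Sigma$ is public, as it is when sites are drawn from a known frame, with eigenvalues in $[1/L,L]$. Let $w$ be the $j$th column of $\Sigma^{-1}$. We debias as in Zhang and Zhang (2014) and van de Geer et al. (2014).

**Algorithm 2 (Location-private debiased estimator).** Run Steps 1–3 of Algorithm 1 with $G_1=\|\widehat\Sigma-\Sigma\|_{\max}$. If both tests pass, return
$$\hat\beta_j^{(db)}=\theta_j+w^\top g+N(0,\tau_1^2),\qquad \tau_1=C_2\|w\|_1\frac{\sqrt\ell}n\Big(\frac{\omega+s\lambda}\varepsilon+\frac1{\sqrt\varepsilon}+R\Big).$$

**Theorem 4.** *Under Condition 1, Algorithm 2 has both guarantees of Theorem 1.*

*Assume also Condition 2 and $\omega=0$. Let the errors be i.i.d. from a fixed law in $\mathcal E$ with variance $\sigma^2>0$, independent of the design. If*
$$\|w\|_1=O(1),\quad \ell=O(\log p),\quad s\log p=o(\sqrt n),\quad s\sqrt{\ell\log p}=o(n\varepsilon),$$
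*then $\sqrt n(\hat\beta_j^{(db)}-\beta_j)/(\sigma\sqrt{w_j})\xrightarrow{D}N(0,1)$ along any sequence $\beta\in\mathcal B_s$.*

For known $\sigma$, the interval $\hat\beta_j^{(db)}\pm z_{1-\alpha/2}(\sigma^2w_j/n+\tau_1^2)^{1/2}$ thus has asymptotic coverage $1-\alpha$ and the non-private asymptotic length. When $p\ge n^4$, Theorem 3 with $k=1$ shows that risk $O(1/n)$ requires $n\varepsilon\gtrsim s\sqrt{\log p}$. Under DP it requires $n\varepsilon\gtrsim\sqrt n$.

## 6. Discussion

By (3), the cost of hiding a location is governed by the part of its response that the attacker can predict and the analyst cannot. In high dimensions this part has size $s\sqrt{\log(p)/n}$ even when the model is correct.

Several questions remain. We have not closed the factor $\ell^2$ in (3), or determined the rate when $cn<p<n^4$ or $n\varepsilon\lesssim s\ell$. We claim no composition theorem for location privacy across releases that share the same errors, although the DP guarantee composes as usual. Intervals with unknown $\Sigma$ and $\sigma$, and location-private false discovery rate control, are natural next steps.

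## Appendix A. Proofs

In A.1, A.2 and A.5, constants $C,c$ may depend on $L$ and $C_1$, but not on $C_2$ or $c_0$. We choose $C_1\ge1$ first, then $C_2$, then $c_0$. Condition 1 makes $s\lambda$ and $1/n$ as small as needed.

An event is *negligible* if its probability is at most $C\delta^2$. Write $U\approx_aV$ if $\mathbb P(U\in A)\le e^a\mathbb P(V\in A)+C\delta^2$ for all $A$, and conversely. This relation survives post-processing, mixing and changes on negligible events. Bounded parameters $a$ add under chaining and independent products. Finally, $C\delta^2\le\delta$ because $\delta\le1/n$.

### A.1 Auxiliary lemmas

Call a design *regular* if $\|\widehat\Sigma-A\|_{\max}\le\kappa$ for some $L^{-1}I\preceq A\preceq LI$. Then, for $|J|\le K$ and $d$ supported on $J$,
$$(2L)^{-1}I\preceq\widehat\Sigma_{JJ}\preceq2LI,\qquad\|\widehat\Sigma d\|_\infty\le2L\|d\|_2. \tag{4}$$

The optimality conditions for (2) are $g_j\in\partial\rho(\theta_j)$. They give $|g_j|\le3\lambda/2$ and $g_j\theta_j\ge\lambda|\theta_j|$. They are equivalent to $\theta_j=\phi(\theta_j+g_j)$, where
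$$\phi(0)=0,\qquad\phi'(u)=\min\{1,(|u|/\lambda-1)_+\}.$$
The derivative $\phi'$ is $1/\lambda$-Lipschitz and is positive exactly where $\phi\ne0$.

All minimizers share the same $g$. By (4), the minimizer is unique if the design is regular and at most $K$ coordinates have $|g_j|\ge\lambda$.

**Lemma 1.** *Let the design be regular and $y=X\beta+e$, with $\beta\in\mathcal B_s$, $\|\beta\|_0\le s_0\le s$ and $\|X^\top e/n\|_\infty\le\lambda/4$. Then*
$$\|\theta-\beta\|_2\le4L\sqrt{s_0}\lambda,\quad\|\theta-\beta\|_1\le16Ls_0\lambda,\quad\#\{j:|g_j|>\lambda/2\}\le1024L^4s_0.$$
*In particular, $G_2\le\lambda/2$.*

*Proof.* Let $d=\theta-\beta$ and $T=\operatorname{supp}\beta$. Since $\widehat\Sigma d=X^\top e/n-g$,
$$0\le d^\top\widehat\Sigma d\le\tfrac74\lambda\|d_T\|_1-\tfrac34\lambda\|d_{T^c}\|_1.$$
Hence $\|d\|_1\le4\sqrt{s_0}\|d\|_2$, and so $d^\top\widehat\Sigma d\ge(L^{-1}-16s\kappa)\|d\|_2^2\ge\|d\|_2^2/(2L)$. The two norm bounds follow.

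If $|g_j|>\lambda/2$, then $|(\widehat\Sigma d)_j|>\lambda/4$. As $\kappa\|d\|_1\le\lambda/8$, this gives $|(Ad)_j|>\lambda/8$. There are at most $64L^2\|d\|_2^2/\lambda^2$ such coordinates. ∎

**Lemma 2.** *Let $D^0,D^1$ have regular designs and responses in $[-R,R]$, and differ only in one record, $(x^0,y^0)$ versus $(x^1,y^1)$. Suppose $G_2(D^0)<0.9\lambda$. Put*
$$J=\{j:|g_j^0|>0.9\lambda\},\quad d=\theta^1-\theta^0,\quad r_a=y^a-(x^a)^\top\theta^0,\quad\bar r=\max(|r_0|,|r_1|).$$

*(a) Both fits are supported on $J$, $|J|\le K$, $\bar r\le CR$, and*
$$\|d\|_2+\|(g^1-g^0)_J\|_2+\|g^1-g^0\|_\infty\le C\sqrt s\,\bar r/n\le C\sqrt{c_0}\,\lambda/\ell.$$

*(b) If $(x^0,y^0)=(0,0)$, there is a vector $v$ supported on $J$, depending only on $D^0$ and $x^1$, such that*
$$\|v\|_2\le C\sqrt s/n,\qquad\|d-r_1v\|_2\le Csr_1^2/(n^2\lambda).$$

*Proof.* (a) The bound on $G_2$ gives $|J|\le K$ and $\|\theta^0\|_1\le4\sqrt K$, so $\bar r\le CR$. Since $\lambda\ge\sqrt{\ell/n}$, Condition 1 gives $\sqrt sR/n\le C\sqrt{c_0}\lambda/\ell$.

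We use a primal–dual witness (Wainwright, 2009). Provisionally let $\theta^1$ minimize the objective for $D^1$ among vectors supported on $J$. With $\widehat\Sigma$ computed from $D^1$,
$$g^1-g^0=b-\widehat\Sigma d,\qquad b=(x^1r_1-x^0r_0)/n. \tag{5}$$
Monotonicity of $\partial\rho$ gives $d^\top(g^1-g^0)\ge0$. By (4), $\|d\|_2\le2L\|b_J\|_2\le C\sqrt s\,\bar r/n$. The bounds on $g^1-g^0$ follow from (4) and (5). They imply $|g^1_j|<\lambda$ off $J$, so $\theta^1$ is the unique unrestricted minimizer.

(b) Let $\Delta=d+g^1-g^0$ and $\Gamma=\operatorname{diag}\{\phi'(\theta_j^0+g_j^0)\}$. Taylor's theorem gives $d=\Gamma\Delta+q$, where $q$ is supported on $J$ and
$$\|q\|_2\le\|\Delta_J\|_2^2/(2\lambda)\le Csr_1^2/(n^2\lambda).$$
The vector $z=\Gamma\Delta$ is supported on $S_0=\operatorname{supp}\theta^0$. Restricting (5) to $S_0$ gives
$$Qz_{S_0}=(b+q-\widehat\Sigma q)_{S_0},\qquad Q=\Gamma_{S_0S_0}^{-1}-I+\widehat\Sigma_{S_0S_0}\succeq(2L)^{-1}I.$$
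Take $v=Q^{-1}x^1_{S_0}/n$, extended by zeros. Then $\|v\|_2\le2L\sqrt K/n$, and $\|d-r_1v\|_2\le C\|q\|_2$ by (4). ∎

**Lemma 3.** *Let $Z$ be a standard Gaussian vector, $t>0$ and $0<a\le1$.*

*(a) If $\|\zeta\|_2\le cta/\sqrt\ell$, then $\zeta+tZ\approx_atZ$.*

*(b) If $\xi$ has law in $\mathcal E$ and is independent of $Z$, and $\|v\|_2^2\le ct^2a/\ell$, then $\xi v+tZ\approx_atZ$.*

*Proof.* Part (a) is the Gaussian mechanism (Dwork and Roth, 2014, Theorem A.1), with $\delta^2$ in place of $\delta$.

For (b), assume $v\ne0$ and put $m=\|v\|_2/t\le1$. The density ratio at the point $tz$ is
$$\Lambda=\mathbb E_\xi\exp(m\xi N-m^2\xi^2/2),\qquad N=v^\top z/\|v\|_2.$$
Because $\mathbb E\xi=0$, Jensen's inequality and the sub-Gaussian moment bound give $e^{-Cm^2}\le\Lambda\le e^{Cm^2N^2}$. Under either law, $N^2\le C\ell$ outside a negligible event, and then $|\log\Lambda|\le a$. ∎

### A.2 Proofs of Theorems 1 and 2

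*Proof of Theorem 1.* We begin with two reductions.

First, $G_1$ has sensitivity $2/n$, so the decision in Step 1 is $\varepsilon/2$-DP. Given the design, it is independent of Steps 2–4. If either neighboring design has $G_1>\kappa-2/n$, then both have $G_1\ge3\kappa/4$. Both runs then return $0$ except with probability $e^{-\kappa n\varepsilon/16}\le\delta^2$. We may therefore assume that both designs are regular, as is the design with the differing row set to zero. It remains to compare the outputs of Steps 2–4.

Second, in the setting of Lemma 2, let $S_a=\operatorname{supp}\theta^a$. On the symmetric difference of $S_0$ and $S_1$, we have $|\theta_j^1|\le\|d\|_2\le\lambda\le\tau\sqrt\ell$. Therefore
$$\Phi_{S_1}(\theta^1+\tau Z)=\Phi_{S_0}(\theta^1+\tau Z) \tag{6}$$
except with probability $2Ke^{-9\ell/2}$, which is negligible.

(a) Let $D^1$ have $i$th record $(x,x^\top\beta+u+\xi)$, and let $D^0$ have $(0,0)$ in its place. For large $C_1$, outside a negligible event,
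$$\Big\|\frac1n\sum_{l\ne i}x_le_l\Big\|_\infty\le\frac\lambda8,\qquad\max_{l\ne i}|e_l|\le C_1\sqrt\ell,\qquad|\xi|\le C_1\sqrt\ell.$$
Condition on values of $(e_l)_{l\ne i}$ that satisfy the first two bounds. When the third also holds, no response is clipped and Lemma 1 applies to both data sets. Step 3 then stops with probability at most $\delta^2$.

The residual $r_1=\xi+u+x^\top(\beta-\theta^0)$ satisfies $|r_1-\xi|\le\omega+16Ls\lambda$ and $r_1^2\le C\ell\le Cn\lambda^2$. Lemma 2(b) yields
$$\theta^1=\theta^0+\xi v+\zeta,\qquad\|\zeta\|_2\le C(\omega+s\lambda)\sqrt s/n, \tag{7}$$
where $\theta^0$ and $v$ do not depend on $\xi$. Applying Lemma 3(a) for each fixed $\xi$ gives
$$\theta^1+\tau Z\approx_{\varepsilon/8}\theta^0+\xi v+\tau Z.$$
The cross term in $\tau^2$ shows that
$$\tau^2\ge\frac{2C_2s^{3/2}\lambda^2}{n\varepsilon}\ge\frac{2C_2s\ell}{n^2\varepsilon}.$$
Hence Lemma 3(b) gives $\theta^0+\xi v+\tau Z\approx_{\varepsilon/8}\theta^0+\tau Z$.

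By (6), the output of Steps 2–4 is $\approx_{\varepsilon/4}\Phi_{S_0}(\theta^0+\tau Z)$, which does not involve record $i$. The same holds for the other version of that record. Together with Step 1, the total loss is $\varepsilon$.

(b) If both data sets have $G_2=0.9\lambda$, both runs stop outside a negligible event. Otherwise Lemma 2(a) applies, so $G_2$ and $\theta$ each change by at most $C\sqrt{c_0}\lambda/\ell$. For small $c_0$, Step 3 loses at most $1/4$. So does Step 4, by (6), Lemma 3(a) and $\tau\ge\lambda/\sqrt\ell$. The total is at most $1$. ∎

*Proof of Theorem 2.* By sub-Gaussian concentration, outside a negligible event, no response is clipped, $\|X^\top e/n\|_\infty\le\lambda/4$ and $\|\widehat\Sigma-\Sigma\|_{\max}\le\lambda\le\kappa/4$. Lemma 1 then applies, and both tests pass outside a further negligible event. In that case $|S|\le1024L^4s_0$ and
$$\|\hat\beta-\beta\|_2\le4L\sqrt{s_0}\lambda+4\tau\sqrt{|S|\ell}+\tau\|Z_S\|_2.$$
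The error never exceeds $2$, so the risk is at most $Cs_0(\lambda^2+\tau^2\ell)+C\delta^2$. Substituting $\lambda$ and $\tau$ finishes the proof. ∎

### A.3 Proof of Theorem 3

Let $\alpha>0$ be any number whose square bounds the maximal risk. Since $\eta k/(n\varepsilon)\le1$, we may assume $\alpha\le1/32$. Set
$$m=\lfloor s/2\rfloor,\quad t=\min\Big\{\sqrt{\frac{\log p}{8n}},\frac1{2m}\Big\},\quad h=mt,\quad h_0=h+\frac\omega2.$$
Then $h\le1/2$, $h_0\le1$ and $h_0\asymp\eta$.

Draw $\beta=\mu+\gamma\in\mathcal B_s$, with $\mu$ and $\gamma$ independent:

- The vector $\mu$ is supported on $I$. Its coordinates are independent, with the triangular density $\pi$ on $[-1/(2\sqrt k),1/(2\sqrt k)]$.
- Choose $m$ disjoint blocks outside $I$, each of size $N\ge p/s$. In block $b$, independently pick a uniform index $j_b$ and a uniform sign $\sigma_b$. Set $\gamma_{j_b}=t\sigma_b$ and all other entries to zero.

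**Step 1: the score identity.** Let $\Psi$ clip each coordinate at $\pm2\alpha/\sqrt k$, and put $f_i=x_{i,I}^\top\Psi(M_I-\mu_I)$. Then $\|\Psi\|_2\le2\alpha$ and $|f_i|\le2\alpha\sqrt k$. Integration by parts in $\mu_j$ gives
$$\mathbb P\Big(|M_j-\mu_j|<\frac{2\alpha}{\sqrt k}\Big)=\mathbb E\Big[\Psi_j(M_I-\mu_I)\Big\{\frac{\pi'(\mu_j)}{\pi(\mu_j)}+\sum_ix_{ij}e_i\Big\}\Big].$$
Sum over $j\in I$. By Markov's inequality, the left side is at least $3k/4$. Since $\int|\pi'|=4\sqrt k$, the prior terms contribute at most $8\alpha k\le k/4$. Thus
$$\sum_i\mathbb Ef_ie_i\ge k/2. \tag{8}$$
It suffices to show that $\mathbb Ef_ie_i\le C\alpha\varepsilon/h_0$ for each $i$.

**Step 2: an aligned site looks ordinary.** Fix $i$, and let $\tilde D=(x_l,\tilde y_l)_{l\ne i}$ with $\tilde y_l=y_l-x_l^\top\mu$. For $z\in\{\pm1\}^m$, let $x^z$ be a Rademacher vector conditioned on $x^z_{j_b}=z_b\sigma_b$ for all $b$. Then
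$$(x^z)^\top\gamma=a_z:=t\sum_bz_b.$$
Let $P_z$ be the law of $(\tilde D,x^z)$, averaged over $\gamma$. Let $\bar P$ be the law with an independent Rademacher vector in place of $x^z$. We claim that
$$\|P_z-\bar P\|_1^2\le2s^2p^{-3/4}\le2s^2/n^3. \tag{9}$$

Let $P_0$ be the law under which all covariates are Rademacher and the $\tilde y_l$ are independent $N(0,1)$ variables. The density of $P_z-\bar P$ with respect to $P_0$ is $\mathbb E_\gamma[\Lambda_\gamma(\Xi_\gamma-1)]$, where
$$\Lambda_\gamma=\prod_{l\ne i}\exp\{\tilde y_lx_l^\top\gamma-(x_l^\top\gamma)^2/2\},\qquad\Xi_\gamma=\prod_b(1+z_b\sigma_bx_{j_b}).$$
Take an independent copy $\gamma'$, and let $O\sim\mathrm{Bin}(m,1/N)$ count the blocks in which the two indices agree. Then $\mathbb E_0(\Xi_\gamma-1)(\Xi_{\gamma'}-1)\le2^O-1$.

Put $U=x_l^\top\gamma$ and $U'=x_l^\top\gamma'$. We have $|UU'|\le1/4$, $\mathbb E_0UU'\le t^2O$ and $\mathbb E_0U^2U'^2\le3m^2t^4\le t^2$. Using $e^u\le1+u+u^2$ for $|u|\le1$,
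$$0\le\mathbb E_0\Lambda_\gamma\Lambda_{\gamma'}=(\mathbb E_0e^{UU'})^{n-1}\le e^{nt^2(O+1)}\le p^{(O+1)/8}.$$
The $\Lambda$ and $\Xi$ factors are independent under $P_0$. By Cauchy–Schwarz,
$$\|P_z-\bar P\|_1^2\le\mathbb E\big[p^{(O+1)/8}(2^O-1)\big]\le p^{1/8}\big\{(1+2p^{1/8}/N)^m-1\big\}\le\frac{4mp^{1/4}}N.$$
The last step uses $2mp^{1/8}/N\le s^2p^{-7/8}\le1$. This proves (9).

For real $y$, let $\psi_z(y)$ be the expectation of $f_i$ when record $i$ is $(x^z,(x^z)^\top\mu+y)$. Define $\psi(y)$ in the same way with an independent Rademacher vector. Since $\mu$ is independent of $(\tilde D,x^z)$ and $2k\le s\le n$, (9) gives
$$\sup_{z,y}|\psi_z(y)-\psi(y)|\le2\alpha\sqrt{2k}\,s/n^{3/2}\le2\alpha\varepsilon. \tag{10}$$

In the actual sample, the signs $z_b=\sigma_bx_{i,j_b}$ are uniform and independent of $(\mu,\gamma,\tilde D)$. Write $a=a_z$ for uniform $z$, and let $e\sim N(0,1)$ be independent of it. Then
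$$\mathbb Ef_ie_i=\mathbb E[\psi_z(a_z+e)e]\le\mathbb E[\psi(a+e)e]+2\alpha\varepsilon. \tag{11}$$

**Step 3: privacy forces insensitivity to shifts.** Fix $z$, $|u|\le\omega$, and $\xi$ with law in $\mathcal E$. Condition on $\beta$ and all covariates. Compare the run with $i$th record $(x^z,(x^z)^\top\beta+u+\xi)$ to the run with $i$th record $(0,e)$.

Let $f$ and $f'$ be the values of $(x^z_I)^\top\Psi(M_I-\mu_I)$ in the two runs. Apply (1) to the level sets of their positive and negative parts, integrate, and remove the conditioning. This gives
$$|\mathbb Ef-\mathbb Ef'|\le(e^\varepsilon-1)\mathbb E|f'|+4\delta\alpha\sqrt k.$$
In the second run, $x_I^z$ is Rademacher and independent of $(M,\mu)$. Hence $\mathbb Ef'=0$ and $\mathbb E|f'|\le2\alpha$. Also $\delta\sqrt k\le\varepsilon$ and $\mathbb Ef=\mathbb E\psi_z(a_z+u+\xi)$. By (10),
$$|\mathbb E\psi(a_z+u+\xi)|\le C\alpha\varepsilon. \tag{12}$$

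**Step 4: proof of (a).** Let $V$ have density $ve^{-v^2/2}$ on $v>0$. Let $B$ be Bernoulli with mean $h_0/\mathbb EV\le1$, and take $a,B,V$ independent. Direct integration gives
$$\mathbb E\psi(a+BV)-\mathbb E\psi(a-BV)=2h_0\,\mathbb E[\psi(a+e)e]. \tag{13}$$
The variables $\xi_\pm=a\pm(BV-h_0)$ have mean zero and satisfy $\xi_\pm^2\le4+2V^2$. Since $V^2\sim\chi_2^2$, we get $\mathbb E\exp(\xi_\pm^2/16)\le\frac43e^{1/4}<2$. Their laws therefore lie in $\mathcal E$.

Now $a\pm BV=a_z+u+\xi_\pm$ with $z=\pm(1,\dots,1)$ and $u=\pm\omega/2$. So (12) bounds both terms on the left of (13). By (11), $\mathbb Ef_ie_i\le C\alpha\varepsilon/h_0$, and (8) gives $\alpha\ge ch_0k/(n\varepsilon)$.

**Step 5: proof of (b).** Now (12) is available only for $u=0$ and $\xi\sim N(0,1)$. Put $F(y)=\mathbb E\psi(y+e)$. Then $|F(a_z)|\le C\alpha\varepsilon$ for all $z$, and $\mathbb E[\psi(a+e)e]=\mathbb EF'(a)$.

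Let $r=\lceil2/\nu\rceil\le m$, so that $\sqrt k\,h^r\le\sqrt k/n\le\varepsilon$. Differentiating the Gaussian density gives $\|F^{(r)}\|_\infty\le2\alpha\sqrt{k\,r!}$. The Taylor polynomial $P$ of $F$ at zero, of degree $r-1$, therefore satisfies
$$|F-P|+h|F'-P'|\le C_r\alpha\varepsilon\quad\text{on }[-h,h].$$
Among the values $a_z$ are $r$ points of $[-h,h]$ with spacing $2t\lfloor m/r\rfloor\ge h/r$. Lagrange interpolation at these points gives $|P'|\le C_r\alpha\varepsilon/h$ on $[-h,h]$, and the same bound follows for $F'$. Conclude by (11) and (8). ∎

### A.4 Proof of Proposition 1

Call a design *good* if $X^\top X\succeq(n/4)I$. Let $G$ be the least number of rows whose deletion makes this inequality fail. It has sensitivity one. Return $0$ if the design is not good or if $G+\mathrm{Lap}(1/\varepsilon)\le2+2\ell/\varepsilon$.

Otherwise, add independent $N(0,\,4I/n-(X^\top X)^{-1})$ noise to the least squares estimator. The sum is exactly $N(\beta,4I/n)$ for every good design. Soft-threshold it at $\sqrt{8\log(p)/n}$. The resulting risk is at most $4(2\log p+1)(s+1)/n$ (Donoho and Johnstone, 1994).

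If two neighboring designs are both good, only the $\varepsilon$-DP test distinguishes them. If not, both have $G\le1$, and both runs return $0$ except with probability $\delta^2$. This proves privacy.

An $N\times p$ Rademacher matrix has least singular value at least $\sqrt N-C\sqrt p-u$ with probability $1-2e^{-c'u^2}$ (Vershynin, 2010, Theorem 5.39). Take $u=\sqrt n/4$ and a union bound over deleted sets. For a small constant $c''$, this gives $G\ge c''n$ except with exponentially small probability. For small $c$, the algorithm thus stops with probability $O(1/n)$. ∎

### A.5 Proof of Theorem 4

The tests are handled as in Theorem 1, now with $A=\Sigma$. Let $T=\theta_j+w^\top g$. Since $\Sigma w$ is the $j$th unit vector, (5) gives
$$T^1-T^0=w^\top(\Sigma-\widehat\Sigma)d+w^\top b,\qquad\|(\Sigma-\widehat\Sigma)w\|_\infty\le\kappa\|w\|_1.$$
By Lemma 2(a), $|T^1-T^0|\le C\|w\|_1R/n$. Lemma 3(a) and the last term of $\tau_1$ give the DP guarantee.

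For location privacy, substitute (7) and $b=xr_1/n$. Both $v$ and $\zeta$ have at most $K$ nonzero entries, so
$$T^1=T^0+\xi v'+\zeta',\qquad|v'|\le\frac{C\|w\|_1}n,\qquad|\zeta'|\le\frac{C\|w\|_1(\omega+s\lambda)}n,$$
where $v'$ does not depend on $\xi$. The first two terms of $\tau_1$ allow both parts of Lemma 3 to be applied as before.

With probability tending to one, both tests pass, no response is clipped, and
$$T-\beta_j=\frac1n\sum_iw^\top x_ie_i+w^\top(\Sigma-\widehat\Sigma)(\theta-\beta).$$
The last term is $O_P(s\lambda^2)=o_P(n^{-1/2})$ by Lemma 1. The summands in the first term have variance $\sigma^2w_j\ge\sigma^2/L$ and bounded third moments, so Lyapunov's theorem applies. Finally,
$$\sqrt n\,\tau_1\lesssim\frac{s\sqrt{\ell\log p}}{n\varepsilon}+\sqrt{\frac\ell{n\varepsilon}}+\sqrt{\frac{(s+\ell)\ell}n}\to0.$$
Slutsky's theorem completes the proof. ∎
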